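\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The Regret of Being Greedy: One Inequality Proves Both Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker sees $m$ ratings of each of $n_d$ products, on a scale from $1$ to $n_r$, and must choose one product. Atanasov, Mallmann-Trenn and Seven proved that, for $m\ge\frac{3}{64}\log(n_d)$, the minimax regret is of order $(n_r-1)\sqrt{\log(n_d)/m}$, and that choosing the highest average rating attains this order. We derive both halves of their theorem from a single second-moment inequality with a two-line proof. The argument is self-contained. It uses no concentration inequality and no information theory, needs no separate case for two products, and gives the same universal constants as the original proof.
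\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Imagine that you have read the same number of reviews for every hotel in town, and you book the one with the best average score. How much can this \emph{greedy} choice cost you, and could a cleverer rule cost much less? Atanasov, Mallmann-Trenn and Seven \cite{AMS} pose these questions as a game between a decision-maker (DM) and Nature, who secretly fixes the distribution of the ratings. Their main theorem determines greedy's worst-case regret up to a universal constant, and shows that no strategy improves on it by more than a constant factor.

The two questions are usually answered with different tools: concentration for the first and hypothesis testing for the second. In this paper, we answer both by bounding one expectation.

\subsection{Results Overview}

We give each product a \emph{weight} $\prod_k(1+\eps Y_k)$, where the $Y_k$ are its centered and rescaled ratings.

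First, we bound the expected weight of the product that the DM selects, for any strategy (Lemma~\ref{lem:weight}). The proof replaces one square by a sum of squares.

Second, we take logarithms. The logarithm of a weight measures how much the product is overrated, so the lemma bounds greedy's regret from above (Proposition~\ref{prop:upper}).

Finally, we apply the lemma to ratings that are fair coin tosses. Each weight is then a likelihood ratio, so the lemma bounds every strategy's worst-case regret from below (Proposition~\ref{prop:lower}). The two propositions give the theorem of \cite{AMS} (Theorem~\ref{thm:main}).

\subsection{Related Work}

The proof in \cite[Section~4]{AMS} has three separate parts. The upper bound uses Hoeffding's inequality and the sub-Gaussian maximal inequality. The lower bound for $n_d\ge3$ uses pairwise KL estimates, a bound on mutual information and Fano's inequality. The lower bound for $n_d=2$ uses Le Cam's method and Pinsker's inequality. Lemma~\ref{lem:weight} takes the place of all these tools.

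Upper bounds of the same order were known earlier. Bubeck, Munos and Stoltz \cite[Corollary~3]{BMS} combine Hoeffding's inequality with a split into small and large gaps. Manski and Tetenov \cite[Proposition~2]{MT} use a large-deviations bound on the largest estimation error, and obtain the constant $1$ where \cite{AMS} and this paper have $\sqrt2$. That the logarithmic factor is necessary for uniform exploration is an exercise in Lattimore and Szepesv\'ari \cite[Chapter~33]{LS}.

Replacing Fano's inequality by moments of likelihood ratios is also a known idea, going back to Arimoto \cite{Ari}. Statistical versions are given by Guntuboyina \cite{Gun}, Venkataramanan and Johnson \cite{VJ}, and Gerchinovitz, M\'enard and Stoltz \cite{GMS}, and several of them cover two hypotheses. For fair coin tosses, our lemma amounts to the $\chi^2$ testing bound in \cite[Example~II.8, $l=2$]{Gun}. Our hard states, with one biased coin among fair ones, are those of Auer et al.\ \cite{ACFS}.

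We borrow the form of the weights, and the quadratic lower bound on their logarithm, from the \emph{prod} forecaster of Cesa-Bianchi, Mansour and Stoltz \cite[Lemmas~1 and~2]{CMS}. The same weights are the gambler's capital in Waudby-Smith and Ramdas \cite{WR}. Combining Jensen's inequality with the replacement of one term by a sum is the usual way to prove maximal inequalities \cite[Section~2.5]{BLM}.

The shortest proof that we can assemble from this literature pairs the upper bound of \cite{BMS} or \cite{MT} with a $\chi^2$ testing bound. It rests on two independent estimates, Hoeffding's bound and the second moment of a likelihood ratio, and each needs a further inequality to pass from one product to the selected product. Our contribution is to notice that the second estimate holds in every state, including those where the weights are not used as likelihood ratios, and that it then proves the upper bound too. Thus Hoeffding's bound drops out, and the passage to the selected product is made once. We are not aware of an earlier proof of the theorem along these lines.

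\section{The Model}

We keep the notation of \cite{AMS}. The products are $D=\{1,\dots,n_d\}$ and the ratings are $R=\{1,\dots,n_r\}$, with $n_r\ge2$. Logarithms are to base $e$. For $n_d=1$ every regret and every bound in Theorem~\ref{thm:main} is zero, so we assume $n_d\ge2$.

\subsection{States and Observations}

A \emph{state} $S=(s_{r,d})$ specifies the probability $s_{r,d}$ that product $d$ receives rating $r$. Each product $d$ receives $m\ge1$ ratings $X_{1,d},\dots,X_{m,d}$ from its distribution, and all ratings are independent. The DM sees the \emph{observation matrix} $B$, which records how many times each product received each rating. The true and observed values of product $d$ are
\[
V_S(d)=\sum_{r\in R}r\,s_{r,d}
\qquad\text{and}\qquad
V_B(d)=\frac1m\sum_{k=1}^mX_{k,d}.
\]

\subsection{Strategies}

A \emph{strategy} $\sigma_1$ maps each $B$ to a distribution on $D$, from which the selected product $\hat d$ is drawn. In particular, the law of $\hat d$ given the ratings does not depend on the state. The \emph{greedy strategy} $\sigma_g$ draws $\hat d$ uniformly from the maximizers of $V_B$.

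\subsection{Regret}

The regret of $\sigma_1$ in state $S$, and its worst-case regret, are
\[
\bar\gamma(\sigma_1,S)=\max_{d\in D}V_S(d)-\E[V_S(\hat d)\mid S]
\qquad\text{and}\qquad
\gamma(\sigma_1)=\max_S\bar\gamma(\sigma_1,S).
\]
Both lie in $[0,n_r-1]$.

\section{Results: Both Bounds From One Inequality}

We state the theorem and its two halves first. The proofs follow in Sections~\ref{sec:weight}--\ref{sec:main}.

\begin{theorem}[Minimax-rate optimality of greedy \cite{AMS}]\label{thm:main}
There are universal constants $0<c_0\le C_0<\infty$ such that, whenever $m\ge\frac3{64}\log(n_d)$,
\[
c_0(n_r-1)\sqrt{\frac{\log(n_d)}{m}}
\;\le\;\inf_{\sigma_1}\gamma(\sigma_1)
\;\le\;\gamma(\sigma_g)
\;\le\;C_0(n_r-1)\sqrt{\frac{\log(n_d)}{m}}.
\]
\end{theorem}

\begin{proposition}[Lower bound for every strategy]\label{prop:lower}
If $m\ge\frac3{64}\log(n_d)$, then every strategy $\sigma_1$ has
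\[
\gamma(\sigma_1)\ge\frac{\sqrt3}{64}(n_r-1)\sqrt{\frac{\log(n_d)}{m}}.
\]
\end{proposition}

\noindent\textbf{Proof idea.} Start from fair coins and bias one product upward. The probabilities of selecting the biased product, summed over its $n_d$ possible positions, equal the expected weight of the selected product under fair coins. This is less than $\frac34n_d$.

\begin{proposition}[Upper bound for greedy]\label{prop:upper}
For every $m\ge1$,
\[
\gamma(\sigma_g)\le(n_r-1)\sqrt{\frac{2\log(n_d)}{m}}.
\]
\end{proposition}

\noindent\textbf{Proof idea.} Greedy's regret is at most the expected amount by which its choice is overrated. If that amount were large, the expected weight of its choice would be too large.

\subsection{The weight of the selected product}\label{sec:weight}

Given a state $S$ and a number $\eps>0$, define the centered ratings and the weights by
\[
Y_{k,d}=\frac{X_{k,d}-V_S(d)}{n_r-1}
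\qquad\text{and}\qquad
W_d=\prod_{k=1}^m(1+\eps Y_{k,d}).
\]
In state $S$, each $Y_{k,d}$ has mean zero and lies in an interval of length one. Hence $|Y_{k,d}|\le1$, and its variance is at most $\frac14$.

\begin{lemma}[Expected weight of the selected product]\label{lem:weight}
For every state $S$, every strategy and every $\eps>0$,
\[
\E[W_{\hat d}\mid S]\le\sqrt{n_d}\;e^{m\eps^2/8}.
\]
\end{lemma}

\begin{proof}
Take expectations in state $S$. Since $W_{\hat d}^2\le\sum_{d}W_d^2$ and the ratings are independent,
\[
\E[W_{\hat d}]^2\le\E[W_{\hat d}^2]
\le\sum_{d\in D}\prod_{k=1}^m\E\big[(1+\eps Y_{k,d})^2\big]
\le n_d\Big(1+\frac{\eps^2}{4}\Big)^m
\le n_d\,e^{m\eps^2/4}.\qedhere
\]
\end{proof}

\subsection{Greedy's regret upper bound}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix a state $S$, and take all expectations in that state. Put $\rho=\bar\gamma(\sigma_g,S)/(n_r-1)$ and $\eps=\sqrt{\log(n_d)/(2m)}$. We must show that $\rho\le2\eps$. Since $\rho\le1$, we may assume $\eps\le\frac12$.

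Greedy maximizes $V_B$, so $\E[V_B(\hat d)]\ge\max_d\E[V_B(d)]=\max_dV_S(d)$. Therefore
\[
\E\Big[\sum_{k=1}^mY_{k,\hat d}\Big]=\frac{m}{n_r-1}\,\E\big[V_B(\hat d)-V_S(\hat d)\big]\ge m\rho.
\]
For $|x|\le\frac12$, the power series gives $\log(1+x)\ge x-\frac12x^2-\frac13\sum_{j\ge3}|x|^j\ge x-\frac56x^2$. Apply this to each factor of $W_{\hat d}$, and then use Jensen's inequality and Lemma~\ref{lem:weight}:
\[
m\eps\rho-\frac56m\eps^2
\le\E[\log W_{\hat d}]
\le\log\E[W_{\hat d}]
\le\frac12\log(n_d)+\frac18m\eps^2
=\frac98m\eps^2.
\]
Thus $\rho\le(\frac56+\frac98)\eps<2\eps$.
\end{proof}

\subsection{Regret lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\eps=\sqrt{3\log(n_d)/(16m)}$. The hypothesis on $m$ says exactly that $\eps\le2$. Let $S_0$ be the state in which every rating is $n_r$ or $1$, with probability $\frac12$ each. Form the weights with respect to $S_0$, so that $Y_{k,d}=\pm\frac12$. For $d\in D$, let $S_d$ differ from $S_0$ only in that product $d$ receives $n_r$ with probability $\frac12(1+\frac\eps2)$ and $1$ with probability $\frac12(1-\frac\eps2)$. In state $S_d$, selecting any product other than $d$ loses $(n_r-1)\eps/4$.

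Passing from $S_0$ to $S_d$ multiplies the probability of each array of ratings in $\{1,n_r\}$ by $W_d$. Hence
\[
\P[\hat d=d\mid S_d]=\E\big[W_d\,\mathbf 1\{\hat d=d\}\mid S_0\big].
\]
Averaging over $d$, and using Lemma~\ref{lem:weight} and $n_d\ge2$, we get
\begin{equation}\label{eq:success}
\frac1{n_d}\sum_{d\in D}\P[\hat d=d\mid S_d]
=\frac{\E[W_{\hat d}\mid S_0]}{n_d}
\le n_d^{-1/2+3/128}
\le2^{-61/128}<\frac34.
\end{equation}
So in some state $S_d$ the strategy misses product $d$ with probability at least $\frac14$, and
\[
\gamma(\sigma_1)\ge\frac{(n_r-1)\eps}{16}=\frac{\sqrt3}{64}(n_r-1)\sqrt{\frac{\log(n_d)}{m}}.\qedhere
\]
\end{proof}

\subsection{Greedy attains the minimax rate}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0=\sqrt3/64$ from Proposition~\ref{prop:lower} and $C_0=\sqrt2$ from Proposition~\ref{prop:upper}.
\end{proof}

\paragraph{Remark on few observations.}
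If $m<\frac3{64}\log(n_d)$, take $\eps=2$ in the proof of Proposition~\ref{prop:lower}. Then $m\eps^2/8<\frac3{128}\log(n_d)$, so \eqref{eq:success} still holds and $\gamma(\sigma_1)\ge(n_r-1)/8$. For all $m\ge1$, the minimax regret and greedy's worst-case regret are therefore both of order $(n_r-1)\min\{1,\sqrt{\log(n_d)/m}\}$.

\section{Conclusions}

Both halves of the theorem of Atanasov, Mallmann-Trenn and Seven follow from one fact: no strategy can make the expected weight of its choice exceed $\sqrt{n_d}\,e^{m\eps^2/8}$. This limits how far noise can mislead greedy, and it also limits how often any strategy can find a slightly better product. In both uses $m\eps^2$ is of order $\log(n_d)$, which is why the two rates match.

\end{document}
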